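# On the least number of gyrators in electric network realizations of passive behaviors

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is known that a passive behavior, controllable or not, can be realized without gyrators whenever its transfer function can. In this paper, we ask how many gyrators a passive behavior needs when any number of resistors, inductors, capacitors and ideal transformers may be used. We express this number as the minimum of a rank over symmetric contractions. We then find all of its possible values, given the number of ports and the classical lower bounds on resistors and gyrators. In particular, for every $n\ge2$, there is a controllable $n$-port behavior that needs $n$ gyrators although the classical bound is one. We also give, for every $k$, a two-port impedance whose one-gyrator realizations all have more than $k$ uncontrollable modes.

## 1. Introduction

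Every rational positive-real matrix $Z$ is the impedance of a network of resistors, inductors, capacitors, ideal transformers and gyrators (an RLCTG network) [1, 2]. The number of gyrators is at least half the normal rank of $Z-Z^T$. Oono [3] showed that this bound can be attained, so an $n$-port impedance never needs more than $n/2$ gyrators. For lossless $Z$, Anderson [4] attained the bound together with the least number of inductors and capacitors.

An impedance describes only the controllable part of a network's driving-point behavior. Hughes proved that every passive behavior is realized exactly by an RLCTG network [5, 6], and that no gyrators are needed if the behavior is reciprocal [7]. In [8], he used the internal signature of a gyrator-free network to find the least numbers of capacitors and inductors. As observed in [7, Remark 6], whether gyrators can be avoided depends only on the controllable part. One might therefore expect Oono's count to extend to behaviors. To our knowledge, this question has not been considered.

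We show that the count does not extend, however many inductors and capacitors are allowed, and we determine what replaces it. Theorem 3 gives the least number of gyrators for any passive behavior. In it, the internal signature of [8] is replaced by its compression to the observable state space, which can be any symmetric contraction in the metric of the available storage. Theorem 5 shows that a two-port behavior can need two gyrators, and that saving one of them can cost arbitrarily many uncontrollable modes. Theorem 6 gives the exact range of the least number of gyrators. The proofs draw on two classical ideas: reactance extraction [9], and the all-pass freedom in a lossless embedding [2, 10].

## 2. Notation and preliminaries

Polynomials and rational functions have real coefficients and indeterminate $\xi$. We write $H^\star(\xi)=H(-\xi)^T$. A square rational $H$ is *inner* if $H^\star H=I$ and $H$ has no poles in the right half-plane. The Euclidean norm is $|\cdot|$, the standard unit vectors are $e_j$, and $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. Notes A1–A3 and B1–B4 are in the appendices.

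An $n$-port behavior $\mathcal B$ is the set of locally integrable weak solutions $(i,v)$ of
$$P(\tfrac{d}{dt})i=Q(\tfrac{d}{dt})v,\qquad P,Q\in\mathbb R^{n\times n}[\xi],\quad \operatorname{normalrank}[P\ \ {-Q}]=n.$$
It is *passive* if the energy extractable from any instant onwards has a bound depending only on the past [5, Definition 5]. It is *reciprocal* if and only if $PQ^T=QP^T$ [7, Theorem 7]. A network *realizes* $\mathcal B$ if its driving-point behavior equals $\mathcal B$.

We use the waves $a=(v+i)/\sqrt2$ and $b=(v-i)/\sqrt2$. By Lemma 1 below and note A3, a passive behavior is the set of $(a,b)$ for which some $x$, with values in $\mathbb R^d$, satisfies
$$\tfrac{dx}{dt}=Ax+Ba,\qquad b=Cx+Da,\tag{1}$$
where $(C,A)$ is observable. Such a realization is unique up to similarity. Restricting it to its controllable subspace gives the *controllable part* $\mathcal B_c$. The codimension $\zeta$ of that subspace is the number of *uncontrollable modes*.

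The scattering matrix is $S=D+C(\xi I-A)^{-1}B=(P+Q)^{-1}(P-Q)$, and we let
$$r=\operatorname{normalrank}(I-S^\star S),\qquad \kappa=\tfrac12\operatorname{normalrank}(S-S^T).$$
Thus $\mathcal B$ is reciprocal if and only if $\kappa=0$. If the impedance $Z=Q^{-1}P$ exists, then $r$ and $2\kappa$ are the normal ranks of $Z+Z^\star$ and $Z-Z^T$.

The *available storage* [11] of a system (1) is
$$V(x_0)=\sup\int_0^{t}\left(|b|^2-|a|^2\right),$$
where $x(0)=x_0$ and the supremum is over $t\ge0$ and square integrable $a$. For an observable realization of a passive behavior, $V(x)=x^TEx$ with $E>0$ (note B1). We call the realization *normalized* if $E=I$. This can always be arranged by a similarity.

## 3. Gyrators and minimality

We first recall the known results, and then state Theorems 3, 5 and 6.

**Lemma 1** ([6], [5, Remark 10], [7, Theorem 17]). *A behavior is realized by an RLCTG network if and only if it is passive. If it is also reciprocal, then it is realized by a network without gyrators.*

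For a passive $\mathcal B$, let $g(\mathcal B)$ denote the least number of gyrators among all RLCTG networks that realize $\mathcal B$.

**Lemma 2.** *Any RLCTG network realizing $\mathcal B$ has at least $r$ resistors and at least $\kappa$ gyrators. If $\mathcal B$ is passive and $r=0$, then $g(\mathcal B)=\kappa$.*

The bounds are classical, and the last assertion is essentially the theorem of [4]. Notes A3 and B4 give short proofs in the form needed here.

For a symmetric $T\in\mathbb R^{d\times d}$, define the skew-symmetric matrix
$$K(T)=\begin{bmatrix}AT-TA^T& B-TC^T\\ CT-B^T& D-D^T\end{bmatrix}.$$
The signature symmetric realizations studied in [8] are those with $K(\Sigma)=0$ for a signature matrix $\Sigma$.

**Theorem 3.** *Let (1) be a normalized realization of a passive behavior $\mathcal B$. Then*
$$g(\mathcal B)=\min\left\{\tfrac12\operatorname{rank}K(T)\ :\ T=T^T,\ -I\le T\le I\right\}.\tag{2}$$
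*Moreover, $\mathcal B$ is realized by a network with $g(\mathcal B)$ gyrators, $r$ resistors, at most $d$ capacitors and at most $d$ inductors.*

So gyrators and resistors can be minimized together. For an arbitrary observable realization, a change of coordinates shows that (2) holds with the constraint $-E^{-1}\le T\le E^{-1}$.

**Corollary 4.** *If $\mathcal B$ is passive, then $g(\mathcal B_c)-\zeta\le g(\mathcal B)\le g(\mathcal B_c)$.*

In [8], each uncontrollable mode costs a capacitor and an inductor. For gyrators the effect is reversed: among the passive behaviors with a given transfer function, the controllable one is the most expensive. The next theorem shows that Oono's count fails already for two-ports.

**Theorem 5.** *Let $k\ge0$ be an integer, let $\sigma=(\xi-1)/(\xi+1)$ and $\theta=\sigma^{3k+1}$, and let*
$$\Phi=\frac\theta2\begin{bmatrix}1+\theta&\theta(1-\theta)\\ \theta(1-\theta)&\theta^2(1+\theta)\end{bmatrix},\qquad Y=\sqrt2\,(I-\Phi)(I+\Phi)^{-1},$$
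$$Z=\tfrac12J+(I+J+Y)^{-1}.$$
*Then $Z$ is positive-real, with McMillan degree $15k+5$ and $\kappa=1$. Every passive behavior $\mathcal B$ with impedance $Z$ and at most $k$ uncontrollable modes has $g(\mathcal B)=2$.*

**Theorem 6.** *Let $n\ge1$, $0\le r\le n$, $0\le\kappa\le n/2$ and $g$ be integers. There is a passive $n$-port behavior with these values of $r$ and $\kappa$, and with $g(\mathcal B)=g$, if and only if either $\kappa=g=0$ or*
$$1\le\kappa\le g\le\min\left\{\kappa+r,\ \frac{n+r}{2}\right\}.\tag{3}$$
*In each such case the behavior can be taken to be controllable.*

**Remark 7.** Thus $n$ gyrators always suffice. For each $n\ge2$, the proof gives an impedance with $\kappa=1$ whose controllable behavior needs all $n$. By [3], a single gyrator realizes this impedance. By Corollary 4, any network that does so has at least $n-1$ uncontrollable modes.

## 4. The compressed signature and the available storage

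In this section we prove Theorem 3 and Corollary 4, and then study $g(\mathcal B)$ under perturbation.

**PROOF OF THEOREM 3.** Given a signature matrix $\Sigma\in\mathbb R^{m\times m}$ and $\Theta\in\mathbb R^{d\times m}$, let $\mathcal R$ be the space of vectors
$$\eta(y,u)=\left(\Sigma\Theta^Ty,\ \ \Sigma\Theta^T(A^Ty+C^Tu),\ \ u,\ \ B^Ty+D^Tu\right),$$
where $y\in\mathbb R^d$ and $u\in\mathbb R^n$. With the forms $\Pi$ and $\Omega$ of (A.1), direct calculation gives
$$\Omega\big(\eta(y,u),(z,w,a,b)\big)=y^T(\Theta w-A\Theta z-Ba)+u^T(b-C\Theta z-Da),\tag{4}$$
$$\Omega\big(\eta(y,u),\eta(y',u')\big)=-\begin{bmatrix}y\\u\end{bmatrix}^TK(\Theta\Sigma\Theta^T)\begin{bmatrix}y'\\u'\end{bmatrix}.\tag{5}$$

First, suppose a network with $g$ gyrators realizes $\mathcal B$, and take $\mathcal M$, $\Sigma$ and $\Theta$ from note A3. By note B1, $|\Theta z|^2=V(\Theta z)\le|z|^2$. Hence $T=\Theta\Sigma\Theta^T$ is a symmetric contraction. By (4) and (A.2), $\mathcal R$ lies in the $\Omega$-orthogonal complement of $\mathcal M$. By note A1, $\Omega$ has rank at most $2g$ on that complement. So $\operatorname{rank}K(T)\le2g$ by (5).

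Conversely, let $T$ be a symmetric contraction, and put
$$\Sigma=\operatorname{diag}(I_d,-I_d),\qquad \Theta=\tfrac1{\sqrt2}\begin{bmatrix}(I+T)^{1/2}&(I-T)^{1/2}\end{bmatrix}.$$
Then $\Theta\Theta^T=I$ and $\Theta\Sigma\Theta^T=T$. By (5), the rank of $\Omega$ on $\mathcal R$ is $\operatorname{rank}K(T)$. Also,
$$\Pi\big(\eta(y,u),\eta(y,u)\big)=|u|^2-|B^Ty+D^Tu|^2-2y^T(A^Ty+C^Tu),$$
which is non-negative and has rank at most $r$ by note B3.

By note A2, $\mathcal R$ is contained in the relation of a static network with at most $r$ resistors and $\frac12\operatorname{rank}K(T)$ gyrators. Reverse these gyrators, and call the new relation $\mathcal M$. By note A1 and (4), equations (A.2) hold on $\mathcal M$. Now attach $d$ unit capacitors and $d$ unit inductors, as specified by $\Sigma$.

Every trajectory of the resulting network satisfies (1) with $x=\Theta z$. For the reverse inclusion, let $\mathcal Z$ be as in note A3. Since $(0,w,0,0)\in\mathcal M$ for all $w\perp\mathcal Z$, (A.2) gives $\Theta\mathcal Z^\perp=0$. Hence $\Theta\mathcal Z=\mathbb R^d$. Any solution of (1) is therefore obtained by choosing $z(0)\in\mathcal Z$ with $\Theta z(0)=x(0)$ and applying the same input $a$. So the network realizes $\mathcal B$, and by Lemma 2 it has exactly $r$ resistors. ∎

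**PROOF OF COROLLARY 4.** Rotate a normalized realization so that the controllable subspace is spanned by the first $d-\zeta$ coordinates, and partition accordingly. The restricted realization is normalized. Let $K_c$ be its matrix $K$.

For $T=\operatorname{diag}(T_{11},0)$, the matrix $K(T)$ is $K_c(T_{11})$ with zero rows and columns inserted. This gives the upper bound. For general $T$, deleting the uncontrollable coordinates from $K(T)$ leaves
$$K_c(T_{11})+F-F^T,\qquad F=\begin{bmatrix}A_{12}\\C_2\end{bmatrix}\begin{bmatrix}T_{21}&0\end{bmatrix}.$$
Since $\operatorname{rank}F\le\zeta$ and $T_{11}$ is a contraction, this gives the lower bound. ∎

**Lemma 8.** *Let (1) be a normalized realization of a passive $n$-port behavior $\mathcal B$.*

*(a) Suppose passive behaviors $\mathcal B_\epsilon$ have observable realizations that tend to (1) as $\epsilon\to0$. Then $g(\mathcal B_\epsilon)\ge g(\mathcal B)$ for all small $\epsilon$.*

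*(b) For all small $\epsilon>0$, there is a passive $(n+1)$-port behavior $\mathcal B_\epsilon$ with $g(\mathcal B_\epsilon)\ge g(\mathcal B)+1$ and scattering matrix*
$$S_\epsilon=\begin{bmatrix}(1-\epsilon)S&\dfrac{\epsilon^2}{2(\xi+\epsilon)}e_1\\ 0&0\end{bmatrix},\qquad \|S_\epsilon\|_\infty\le1-\frac\epsilon2 .$$

**PROOF.** We begin with an observation. Let a family of realizations tend to a limit, with available storages $V_\epsilon$ and $V_0$, where $V_0$ may take the value $\infty$. If $x^TGx<V_0(x)$ for all $x\ne0$, then
$$x^TGx\le V_\epsilon(x)\quad\text{for all }x,\text{ whenever }\epsilon\text{ is small}.\tag{6}$$
Indeed, for each unit vector $x$, some input on a finite interval extracts more than $x^TGx$ from the limit system. The same input works for nearby $x$ and small $\epsilon$. Compactness of the sphere and homogeneity give (6).

In both parts, let $T_\epsilon$ be a minimizer in Theorem 3 for $\mathcal B_\epsilon$, so that $-E_\epsilon^{-1}\le T_\epsilon\le E_\epsilon^{-1}$.

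(a) Apply (6) with $G=tI$ for each $0<t<1$. The $T_\epsilon$ are bounded as $\epsilon\to0$, and every limit point is a contraction. Rank cannot increase in a limit, so the claim follows from (2).

(b) Let $\mathcal B_\epsilon$ have the realization
$$A_\epsilon=\begin{bmatrix}A&0\\0&-\epsilon\end{bmatrix},\quad B_\epsilon=\begin{bmatrix}B&0\\0&\epsilon^2/2\end{bmatrix},\quad C_\epsilon=\begin{bmatrix}(1-\epsilon)C&e_1\\0&0\end{bmatrix},\quad D_\epsilon=\begin{bmatrix}(1-\epsilon)D&0\\0&0\end{bmatrix}.$$
For small $\epsilon>0$, this is observable and $A_\epsilon$ is Hurwitz. The norm bound on $S_\epsilon$ follows from $\|S\|_\infty\le1$, and it makes $V_\epsilon$ finite. So $\mathcal B_\epsilon$ is passive by note B1.

At $\epsilon=0$, we have $V_0(x,0)=|x|^2$. We also have $V_0(x,y)=\infty$ for $y\ne0$, since the output for zero input then tends to $ye_1$. So (6) applies to $G=\operatorname{diag}(tI,t')$ for all $0<t<1$ and $t'>0$. Hence the $T_\epsilon$ are bounded, and each limit point has the form $\operatorname{diag}(T,0)$ with $T$ a contraction.

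The last column of $K_\epsilon(T_\epsilon)$ has just one non-zero entry, which lies in the row of the new state. By skew-symmetry, deleting the rows and columns of the new state and the new port lowers the rank by exactly two. Along a convergent subsequence, the remaining matrix tends to $K(T)$, whose rank is at least $2g(\mathcal B)$. The claim follows. ∎

## 5. Gyrators and minimality, proof of Theorems 5 and 6

**PROOF OF THEOREM 5.** We compare a supposed one-gyrator realization with an explicit two-gyrator realization of $Z$.

**Step 1: a lossless four-port.** The matrix $\Phi$ is symmetric. It is also inner, because
$$\Phi=\theta\operatorname{diag}(1,\theta)\,O\operatorname{diag}(1,\theta)\,O\operatorname{diag}(1,\theta),\qquad O=\tfrac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$
So $Y$ is the admittance of a lossless reciprocal two-port, its finite poles are on the imaginary axis, and $Z$ is positive-real. The matrices $Z$, $Y$ and $\Phi$ all have the McMillan degree of $\det\Phi=\theta^5$, which is $15k+5$. Furthermore,
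$$Z-Z^T=\big(1-2/\det(I+J+Y)\big)J .$$
This is non-zero at $\xi=1$, where $Y=\sqrt2I$. Hence $\kappa=1$.

Consider the lossless four-port with pairs of ports $(i,v)$ and $(i_R,v_R)$, and equations
$$i+i_R=(Y+J)v_R,\qquad v=v_R+\tfrac12Ji .\tag{7}$$
Let $p$ and $q$ be the incident and reflected waves at the second pair. Then
$$\sqrt2\,v_R=p+q,\qquad \sqrt2\,i=(Y+J-I)p+(Y+J+I)q.\tag{8}$$
Terminating the second pair in unit resistors sets $p=0$ and gives $v=Zi$. So the four-port has an inner scattering matrix of the form
$$S_0=\begin{bmatrix}S&H_1\\H_2&H_3\end{bmatrix},$$
where $S$ is the scattering matrix of $Z$.

By (7), $p$ is a linear function of $(a,b)$ whose coefficients are affine in $Y$. By (7)–(8), the same is true of $a$ as a function of $(p,q)$. Comparing with $b=Sa+H_1p$ and $q=H_2a+H_3p$, we see that $H_1$ and $H_2$ are nonsingular, so $r=2$. We also see that
$$H_1^{-1},\quad H_1^{-1}S,\quad H_2^{-1}\quad\text{have no finite poles off the imaginary axis.}\tag{9}$$

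**Step 2: comparison of embeddings.** Let $\mathcal B$ be passive with impedance $Z$ and $\zeta\le k$. By (B.2), $g(\mathcal B)\le2$. Suppose that $g(\mathcal B)\le1$. Theorem 3 gives a realization with two unit resistors and at most one gyrator. Removing the resistors leaves a four-port with an inner scattering matrix
$$\tilde S=\begin{bmatrix}S&\tilde H_1\\ \tilde H_2&\tilde H_3\end{bmatrix},\qquad \operatorname{normalrank}(\tilde S-\tilde S^T)\le2 .$$
In a state-space realization of this four-port's behavior, setting the second input to zero and discarding the second output gives $\mathcal B$. Factoring out the resulting unobservable subspace shows that $\tilde H_1=D'+C(\xi I-A)^{-1}B'$ for some constant $B'$ and $D'$, with $A$ and $C$ as in (1).

Let $\chi$ be the characteristic polynomial of the map induced by $A$ modulo the controllable subspace. It is Hurwitz of degree $\zeta$, and it annihilates the cokernel of $[\xi I-A\ \ B]$. So there are polynomial matrices $P_1,P_2$ with $(\xi I-A)P_1+BP_2=\chi I$, and
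$$\chi\,C(\xi I-A)^{-1}=CP_1+(S-D)P_2 .\tag{10}$$

Put $U_1=H_1^{-1}\tilde H_1$ and $U_2=\tilde H_2H_2^{-1}$. Since $S_0$ and $\tilde S$ are inner with the same leading block, $U_1$ and $U_2$ are unitary on the imaginary axis. In particular, they have no poles there or at infinity. By (9), $U_2$ is inner. By (9) and (10), $\chi U_1$ is a polynomial matrix of degree at most $\zeta$, so $U_1$ is inner too.

Orthogonality of the block rows of $\tilde S$ and of $S_0$ gives $\tilde H_3=U_2H_3U_1$. Thus, with $\Psi=U_1^{-T}U_2$,
$$S_\Psi:=\operatorname{diag}(I,\Psi)\,S_0=\operatorname{diag}(I,U_1^{-T})\,\tilde S\operatorname{diag}(I,U_1^{-1}).$$
It follows that $S_\Psi-S_\Psi^T$ is singular.

**Step 3: a Pfaffian.** By (7), the bilinear form of $S_\Psi-S_\Psi^T$ is
$$a^Tb'-b^Ta'+p^T\Psi q'-q^T\Psi^Tp'=i^TJi'-2v_R^TJv_R'+p^T(\Psi-I)q'-q^T(\Psi-I)^Tp'.$$
Let $\Delta=\det Y$ and $\tau=\operatorname{tr}Y$. Substitute (8), and use the identity $N^TJN=(\det N)J$ for $2\times2$ matrices. In the coordinates $(p,q)$, the form has the matrix
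$$\begin{bmatrix}\frac12(\Delta-\tau)J&\Psi-X\\-(\Psi-X)^T&\frac12(\Delta+\tau)J\end{bmatrix},\qquad X=\tfrac12\big((2-\Delta)J+JY-YJ\big).$$
Its Pfaffian, $\frac14(\Delta^2-\tau^2)-\det(\Psi-X)$, must vanish. Since $\operatorname{tr}X=0$ and $\det X=1+\frac14(\Delta^2-\tau^2)$, we obtain
$$1+\det\Psi+\operatorname{tr}(X\Psi)=0.\tag{11}$$
In terms of $\Phi$,
$$X=\frac{2(\operatorname{tr}\Phi)J+\sqrt2\,(\Phi J-J\Phi)}{\det(I+\Phi)},\tag{12}$$
so $X$ vanishes to order at least $3k+1$ at $\xi=1$.

**Step 4: the determinant of $\Psi$.** Let $\phi_j=\det U_j$. Multiplying (11) by $\phi_1$ gives
$$\phi_1+\phi_2=-\operatorname{tr}\big(X\operatorname{adj}(U_1)^TU_2\big).$$
So $\phi_1+\phi_2$ vanishes to order at least $3k+1$ at $\xi=1$.

Both $\phi_j$ are inner, and $\phi_1$ has at most $2k$ zeros because $\chi^2\phi_1$ is a polynomial of degree at most $2\zeta$. By Rouché's theorem, $\phi_1+t\phi_2$ has at most $2k$ zeros in the open right half-plane for $0\le t<1$. By Hurwitz's theorem, the same holds at $t=1$ unless $\phi_1+\phi_2$ is identically zero. Hence $\phi_2=-\phi_1$, and (11) gives
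$$\det\Psi=-1,\qquad \operatorname{tr}(X\Psi)=0.\tag{13}$$

**Step 5: the degree of $\Psi$.** We have $U_2=\phi_2\operatorname{adj}(U_2^\star)=-\phi_1\operatorname{adj}(U_2^\star)$, and $U_2^\star$ has no poles in the left half-plane. So $\chi^2U_2$ is a polynomial matrix of degree at most $2\zeta$. Also, $U_1^{-T}(\xi)=U_1(-\xi)$. Therefore the entries $\psi_{jl}$ of
$$\chi(-\xi)\chi(\xi)^2(\xi+1)^{-3k}\,\Psi$$
are polynomials in $\sigma$ of degree at most $3k$. By (12) and (13),
$$c_1(1+\theta)+c_2\,\theta(1-\theta)+c_3\,\theta^2(1+\theta)=0,$$
where
$$c_1,\,c_3=2(\psi_{21}-\psi_{12})\pm\sqrt2(\psi_{12}+\psi_{21}),\qquad c_2=2\sqrt2(\psi_{22}-\psi_{11}).$$
Thus $\theta=\sigma^{3k+1}$ divides $c_1$, so $c_1=0$. Dividing by $\theta$ and repeating the argument gives $c_2=c_3=0$. Hence $\Psi$ is a real-rational scalar multiple of $I$. This contradicts $\det\Psi=-1$. ∎

**PROOF OF THEOREM 6.** Necessity follows from Lemmas 1 and 2 and (B.2). For sufficiency, we construct controllable behaviors for three families of quadruples $(n,r,\kappa,g)$, and then combine them. In families (b) and (c), $g$ equals the upper bound in (3). There it suffices to prove the lower bound on $g$, and Corollary 4 lets us pass to the controllable part.

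**Family (a): $(n,r,\kappa,\kappa)$, with $r\le n$ and $2\kappa\le n$.** Take $v=Zi$, where $Z$ is $\operatorname{diag}(I_r,0)$ plus a constant skew-symmetric matrix of rank $2\kappa$. Here $d=0$, and (2) gives $g=\kappa$.

If such a behavior is placed beside any passive behavior, the available storage is unchanged and $K(T)$ gains a diagonal block independent of $T$. So the two quadruples add.

**Family (b): $(e+2,\,e,\,1,\,e+1)$, with $e\ge1$.** Let
$$S=\begin{bmatrix}0&f\\e_1&0\end{bmatrix},\qquad f=\frac1{\sqrt{e+1}}\begin{bmatrix}\dfrac{1-\xi}{1+\xi}&\cdots&\dfrac{e+1-\xi}{e+1+\xi}\end{bmatrix},$$
with diagonal blocks of sizes $1$ and $e+1$. Then $SS^\star=\operatorname{diag}(1,e_1e_1^T)$. So the controllable behavior is passive by the bounded-real lemma [1], with $r=e$ and $\kappa=1$.

There is a minimal realization with $A=-\operatorname{diag}(1,\dots,e+1)$ and $B=[0\ \ I]$, in which only the first row of $C$ is non-zero. For every $T$, deleting the first port from $K(T)$ leaves a matrix of the form $\begin{bmatrix}*&I\\-I&0\end{bmatrix}$, which has rank $2(e+1)$. So $g\ge e+1$.

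**Family (c): $(n,n,\kappa,n)$, with $1\le\kappa\le n/2$.** Theorem 5 with $k=0$ gives $(2,2,1,2)$. Apply Lemma 8(b) repeatedly. At each stage $S-S^T$ is non-zero and is supported in its first row and column, so $\kappa=1$. For $n\ge3$ we have $\|S\|_\infty<1$, so $r=n$. This gives $(n,n,1,n)$ for all $n\ge2$.

Now suppose we have $(n,n,\kappa,n)$ with $\|S\|_\infty<1$ and $2\kappa+2\le n$. Choose $e_j$ and $e_l$ independent modulo the column space of $S-S^T$ over $\mathbb R(\xi)$, and add $\epsilon e_je_l^T$ to $D$. For $\epsilon\ne0$, this raises the normal rank of $S-S^T$ by two. For small $\epsilon$ we still have $\|S\|_\infty<1$, so the behavior is passive with $r=n$. By Lemma 8(a), $g\ge n$. Induction on $\kappa$ gives the whole family.

**General case.** Let $e=g-\kappa$. If $e=0$, use family (a). Otherwise $1\le e\le r$.

If $e=r$, then (3) gives $n\ge2\kappa+e$. Add $(e+2,e,1,e+1)$ from family (b) to $(n-e-2,\,0,\,\kappa-1,\,\kappa-1)$ from family (a).

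If $e<r$, let $\kappa'=\min\{e,\kappa,r-e\}$ and $n'=e+\kappa'$. Then $2\le2\kappa'\le n'\le r$. Moreover,
$$2(\kappa-\kappa')\le n-n',$$
since for the three possible values of $\kappa'$ this reads $2\kappa\le n$, $g\le n$ and $2g\le n+r$, respectively. Add $(n',n',\kappa',n')$ from family (c) to $(n-n',\,r-n',\,\kappa-\kappa',\,\kappa-\kappa')$ from family (a). In either case, a summand with no ports is omitted. ∎

## Appendix A. Networks and state-space realizations

These notes put standard network theory [1, 2, 6] in a form that allows for degenerate networks. Element values are scaled to one by transformers. A network is *static* if it has no inductors or capacitors.

**A1.** Kirchhoff's laws and ideal transformers confine currents to a subspace $\mathcal D$ and voltages to $\mathcal D^\perp$, and every subspace $\mathcal D$ arises in this way. So the relations of static $N$-ports with $\rho$ resistors and $g$ gyrators are the spaces
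$$\mathcal M=\{(i,v):\ (i,-j)\in\mathcal D\text{ and }(v,Z_0j)\in\mathcal D^\perp\text{ for some }j\},$$
where $Z_0=\operatorname{diag}(I_\rho,J,\dots,J)$ has $g$ blocks $J$. On $\mathcal M$ we have $i^Tv'=j^TZ_0j'$. Hence $\Pi:=i^Tv'+v^Ti'$ is non-negative of rank at most $\rho$ on $\mathcal M$, and $\Omega:=i^Tv'-v^Ti'$ has rank at most $2g$ there.

The $\Omega$-orthogonal complement of $\mathcal M$ is the relation obtained by reversing the gyrators, that is, by replacing $Z_0$ with $Z_0^T$. To see this, let $\mathcal K=\mathcal D\times\mathcal D^\perp$ and $\mathcal E=\{(-j,Z_0j)\}$, and list the port variables before the element variables. Then
$$\mathcal M=\{\eta:(\eta,0)\in\mathcal K+(0\times\mathcal E)\}.$$
The space $\mathcal K$ is its own complement, and the complement of $\mathcal E$ is $\mathcal E'=\{(-j,Z_0^Tj)\}$. So the complement of $\mathcal M$ is the projection of $\mathcal K\cap(\mathbb R^{2N}\times\mathcal E')$, as claimed.

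Both relations have $\Pi\ge0$, so each has dimension at most $N$. Their dimensions sum to $2N$, so $\dim\mathcal M=N$.

**A2.** Let $\mathcal R$ be any subspace on which $\Pi$ is non-negative of rank $\rho$ and $\Omega$ has rank $2g$. The normal forms of $\Pi$ and $\Omega$ give a linear map $(i,v)\mapsto j$ with $i^Tv'=j^TZ_0j'$ on $\mathcal R$. Let $\mathcal D$ consist of the resulting vectors $(i,-j)$. Each $(v,Z_0j)$ then lies in $\mathcal D^\perp$. So $\mathcal R$ is contained in the relation of a static network with $\rho$ resistors and $g$ gyrators.

**A3.** Remove the $m$ capacitors and inductors from an $n$-port network, leaving a static relation $\mathcal M$. Let $z$ list the capacitor voltages and the suitably oriented inductor currents, and let $w$ stand for $dz/dt$. Let $\Sigma$ be diagonal, with entries $+1$ for capacitors and $-1$ for inductors. In the coordinates $\eta=(z,w,a,b)$,
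$$\begin{aligned}\Pi(\eta,\eta')&=a^Ta'-b^Tb'-z^Tw'-w^Tz',\\ \Omega(\eta,\eta')&=a^Tb'-b^Ta'+z^T\Sigma w'-w^T\Sigma z'.\end{aligned}\tag{A.1}$$

Let $\mathcal Z$ be the set of $z$ occurring in $\mathcal M$. If $\eta\in\mathcal M$ has $z=0$ and $a=0$, then $\Pi\ge0$ forces $b=0$ and $\Pi(\eta,\mathcal M)=0$. Hence $w\perp\mathcal Z$. Since $\dim\mathcal M=m+n$, the map $\eta\mapsto(z,a)$ is onto $\mathcal Z\times\mathbb R^n$, with kernel $\{(0,w,0,0):w\perp\mathcal Z\}$.

The trajectories are therefore those of a state-space system on $\mathcal Z$ with input $a$ and output $b$. Factoring out its unobservable subspace gives (1), together with a surjection $\Theta:\mathbb R^m\to\mathbb R^d$ that vanishes on $\mathcal Z^\perp$ and satisfies
$$\Theta w=A\Theta z+Ba,\qquad b=C\Theta z+Da\qquad\text{on }\mathcal M.\tag{A.2}$$

For all but finitely many real $\lambda$, the vectors of $\mathcal M$ with $w=\lambda z$ are parametrized by $a$, and on them $\Omega=a^T(S-S^T)(\lambda)a'$ has rank $2\kappa$. For generic imaginary $\lambda$, the Hermitian extension of $\Pi$ similarly has rank $r$. With note A1, this proves the bounds in Lemma 2.

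## Appendix B. Available storage and lossless behaviors

**B1.** In note A3, $\frac d{dt}|z|^2\le|a|^2-|b|^2$ along trajectories. So $V(\Theta z)\le|z|^2$, and $V$ is finite.

Now let (1) be any observable system with $V$ finite. Taking $a=0$ shows that $A$ is Hurwitz and that $V(x)>0$ for $x\neq0$. Then $V(x_0)$ is the supremum over $a\in L_2[0,\infty)$ of a quadratic form in $(x_0,a)$, so $V$ is itself quadratic. It is the least non-negative function satisfying the dissipation inequality $\frac d{dt}V\le|a|^2-|b|^2$ [11].

After normalizing, $\Pi\ge0$ on the $(d+n)$-dimensional space $\{(x,Ax+Ba,a,Cx+Da)\}$. By notes A1 and A2, for any choice of $\Sigma$ this space is the relation of a static network. So the behavior is passive.

**B2.** For a normalized realization, write
$$|a|^2-|Cx+Da|^2-2x^T(Ax+Ba)=|Lx+Wa|^2,$$
with $[L\ \ W]$ of full row rank. Then $[L\ \ W]$ has $r$ rows (cf. [5, Theorem 13]).

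To see this, let $H=W+L(\xi I-A)^{-1}B$. Since $I-S^\star S=H^\star H$, it suffices to show that $H(1)$ has full row rank. Suppose that $y^TH(1)=0$ with $|y|=1$, and put $h=y^TL(I-A)^{-1}x$. Along trajectories, $y^T(Lx+Wa)=h-\dot h$, so $h$ is not the zero functional. Since $(h-\dot h)^2\ge-2\frac d{dt}h^2$, the function $|x|^2-2h^2$ satisfies the dissipation inequality. It is non-negative, because it decreases to zero when $a=0$. This contradicts the minimality of $V$.

**B3.** By note B2, $\begin{bmatrix}D\\W\end{bmatrix}$ has orthonormal columns. Complete it to an orthogonal matrix $\tilde D$, and put
$$\tilde D=\begin{bmatrix}D&D_2\\W&D_3\end{bmatrix},\qquad \tilde C=\begin{bmatrix}C\\L\end{bmatrix},\qquad \tilde B=-\tilde C^T\tilde D=[B\ \ B_2].$$
Then
$$A+A^T=-\tilde C^T\tilde C=-\tilde B\tilde B^T,\qquad \tilde C^T=-\tilde B\tilde D^T,\tag{B.1}$$
and so
$$|u|^2-|B^Ty+D^Tu|^2-2y^T(A^Ty+C^Tu)=|B_2^Ty+D_2^Tu|^2 .$$

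The system $(A,\tilde B,\tilde C,\tilde D)$ defines a passive $(n+r)$-port with an inner scattering matrix $\tilde S$. Terminating its last $r$ ports in unit resistors gives $\mathcal B$. The matrix $\tilde S-\tilde S^T$ is obtained from $S-S^T$ by adding $r$ rows and $r$ columns. So note B4 gives
$$g(\mathcal B)\le\tfrac12\operatorname{normalrank}(\tilde S-\tilde S^T)\le\min\{\kappa+r,\ (n+r)/2\}.\tag{B.2}$$

**B4.** If $r=0$, then $g(\mathcal B)\le\kappa$. We use induction on $2d+n$. The case $d=0$ follows from notes A1 and A2, so let $d\ge1$. By note B2, in a normalized realization $D$ is orthogonal and $B=-C^TD$.

If some $u\neq0$ has $Du=\pm u$ and $C^Tu=0$, then an orthogonal transformer splits off an open or short circuit. We delete this port and apply the induction hypothesis. Otherwise, one of the following holds.

(i) $D$ has no eigenvalue $\pm1$. Then $D-D^T$ is nonsingular, so $n=2\kappa$. Put $s=1$.

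(ii) $Du=-su$ for some $s=\pm1$ and some $u$ with $C^Tu\ne0$. Scale $u$ and rotate the state so that $C^Tu=e_1$. Then $Bu=se_1$.

Realize $\mathcal M=\{(x,Ax+Ba,a,Cx+Da)\}$ as in note B1, with $\Sigma=sI$. No resistors are needed, since $\Pi=0$ on $\mathcal M$. Attach all the storage elements except the first. This gives a lossless $(n+1)$-port with $d-1$ storage elements, and by induction it suffices to show that its value $\kappa'$ is at most $\kappa$.

In case (i), this follows from $2\kappa'\le n+1$. In case (ii), take a generic real $\lambda$. By note A3, $2\kappa'$ is the rank of $\Omega$ on the $(n+1)$-dimensional space
$$\{\eta\in\mathcal M:\ w_j=\lambda z_j\text{ for }j\ge2\}.$$
This space is spanned by its subspace $w=\lambda z$, on which the rank is $2\kappa$, and the vector $\eta_0=(0,se_1,u,-su)$. For all $\eta\in\mathcal M$,
$$\Omega(\eta_0,\eta)=u^T(Cz+Da)+su^Ta-z_1=0 .$$
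Hence $\kappa'=\kappa$.
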